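\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{conj}{Conjecture}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\leftrightarrow}

\begin{document}

\title{Just-identified Completions of Gaussian HTC-identifiable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether an identifiable linear structural equation model can always be relaxed to a just-identified one. We prove that every acyclic HTC-identifiable graph with $n$ vertices and fewer than $\binom n2$ edges remains HTC-identifiable after the addition of some bidirected edge. Thus half-trek identification in acyclic graphs never has to rely on an equality constraint. Both hypotheses are needed. When directed cycles are allowed, it is NP-complete to decide whether a saturated HTC-identifiable graph can be reached by adding bidirected edges. There are also acyclic, generically identifiable graphs all of whose generically identifiable supergraphs have only $O(n\log n)$ edges. We further prove the conjecture of Yao and Evans that their generators of the model ideal are always minimal.
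\end{abstract}

\section{Introduction}

A \emph{linear structural equation model} explains each coordinate of a random vector $X$ by some of the others and a Gaussian error,
$$X_v=\sum_{p\in\pa(v)}\lambda_{pv}X_p+\epsilon_v .$$
The coefficients can be learnt from the distribution of $X$ only if enough pairs of errors are assumed to be uncorrelated. Such assumptions are hard to defend, so one would like to know how many of them can be withdrawn.

\subsection{Mixed Graphs}

Let $G=(V,\D,\B)$ be a mixed graph on $n$ vertices, with directed edges $\D$, bidirected edges $\B$ and no loops. We write $\pa(v)=\{p:p\to v\}$ and $\sib(v)=\{w:w\bi v\}$ for the parents and siblings of $v$. Two distinct vertices that are not siblings form a \emph{missing pair}, whether or not a directed edge joins them. A set of vertices is \emph{ancestral} if it contains the parents of all its members. We call $G$ \emph{acyclic}, or an \emph{ADMG}, if it has no directed cycle, where $i\rightleftarrows j$ counts as a cycle. For each acyclic directed part we fix a topological ordering.

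\subsubsection{Covariance Matrices}

A \emph{parameter point} of $G$ is a pair $(\Lambda,\Omega)$ in which $\Lambda=(\lambda_{pv})$ is supported on $\D$, the matrix $I-\Lambda$ is invertible, and $\Omega=(\omega_{ij})$ is positive definite and vanishes on the missing pairs. The model $\M(G)$ is the image of the map
$$\phi(\Lambda,\Omega)=\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
Let $e_v$ be a standard basis vector, let $\R^W$ be the span of $\{e_w:w\in W\}$, and let $x_v=e_v-\sum_p\lambda_{pv}e_p$ be column $v$ of $I-\Lambda$. Following Yao and Evans \cite{YE}, we put
$$a_{ij}=x_i^T\Sigma e_j,\qquad b_{ij}=x_i^T\Sigma x_j,\qquad A=(a_{ij}).$$
Suppose that $\Sigma$ is positive definite, $I-\Lambda$ is invertible and $b_{ij}=0$ for every missing pair. Then $\Lambda$ and $\Omega=(b_{ij})$ form a parameter point with image $\Sigma$. We use this fact without further comment.

\subsubsection{Treks}

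A \emph{trek} from $i$ to $j$ consists of two directed paths, a \emph{left side} ending at $i$ and a \emph{right side} ending at $j$, whose first vertices are equal or are siblings. Either side may be a single vertex. If the left side is, the trek is a \emph{half-trek}. We say that $Y$ is \emph{linked} to $P$ if $|Y|=|P|$ and there are half-treks to $P$, one from each vertex of $Y$, with pairwise disjoint right sides.

Let $N(v)=N_G(v)$ be the set of vertices that no half-trek from $v$ reaches. This is the largest ancestral set that avoids $\{v\}\cup\sib(v)$. At a parameter point we have $A=\Omega(I-\Lambda)^{-1}$, and therefore
\begin{equation}\label{eq:N}
a_{vw}=0\qquad\text{for all }w\in N(v).
\end{equation}
We need one direction of the trek separation theorem.

\begin{thm}[Sullivant, Talaska and Draisma {\cite[Theorem 2.17]{STD}}]\label{thm:tsep}
Let $G$ be an ADMG and let $|Y|=|Z|=k$. If $\det\Sigma_{Y,Z}$ vanishes on $\M(G)$, then there are sets $C_L,C_R\subseteq V$ with $|C_L|+|C_R|<k$ such that every trek from $Y$ to $Z$ meets $C_L$ on its left side or $C_R$ on its right side.
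\end{thm}

\subsection{Identifiability}

The graph $G$ is \emph{generically identifiable} if almost every parameter point is alone in its fibre under $\phi$. The standard sufficient condition is the half-trek criterion of Foygel, Draisma and Drton \cite{FDD}. We state it for a subset of the vertices.

\begin{dfn}\label{dfn:family}
A \emph{half-trek family} on $U\subseteq V$ is a collection of sets $S=(S_v)_{v\in U}$ such that, for some total ordering $\prec$ of $U$ and all $v\in U$,
\begin{enumerate}
\item $S_v$ avoids $\{v\}\cup\sib(v)$,
\item $S_v$ is linked to $\pa(v)$, and
\item every $y\in S_v\setminus N(v)$ lies in $U$ and satisfies $y\prec v$.
\end{enumerate}
The missing pairs $\{y,v\}$ with $y\in S_v$ are \emph{used} by $S$, and the other missing pairs are \emph{unused}. Adding a bidirected edge on every unused pair gives the graph $G^S$. We call $G$ \emph{HTC-identifiable} if it has a half-trek family on $V$.
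\end{dfn}

A half-trek family recovers the vectors $x_v$, $v\in U$, one after another, each from a linear system \cite{FDD}. Yao and Evans \cite{YE} showed that HTC-identifiability is equivalent to their notion of linear identifiability, which formalises this way of solving for one vertex at a time.

\subsection{Overidentifying Restrictions}

The model of a generically identifiable graph has codimension $\binom n2-|\D|-|\B|$ in the positive definite cone. This number counts its overidentifying restrictions.

\begin{dfn}
A graph is \emph{saturated} if it has exactly $\binom n2$ edges, that is, exactly $|\D|$ missing pairs. It is \emph{just-identified} if it is also generically identifiable. A \emph{completion} of $G$ is a saturated graph obtained from $G$ by adding bidirected edges.
\end{dfn}

The word `overidentifying' suggests that these restrictions can be dropped at no cost to identification, and so we ask: \emph{does an identifiable graph always have a just-identified completion?} For local identifiability the answer is yes, because independent columns of the Jacobian of $\phi$ can be extended to a basis. That argument gives no control over the number of points in a fibre.

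Every bow-free acyclic graph has a just-identified completion by the theorem of Brito and Pearl \cite{BP}: join all non-adjacent vertices. Chen, Tian and Pearl \cite{CTP} and van Ommen and Mooij \cite{OM} derived equality constraints from unused pairs, and Pearl \cite{Pearl} studied minimal sets of assumptions that identify a given coefficient. An analogous extremal question arises for globally rigid graphs \cite{GJ}.

The closest result is that of Yao and Evans \cite[Lemma 3.6]{YE}. They proved that any unused pair may be joined if $S$ has no \emph{subset cycles}, meaning that the relation $y\in S_v$ is acyclic. They also showed that this can fail otherwise \cite[Example 3.9]{YE}. The difficulty is that a new edge can shrink $N(v)$ and so destroy condition 3. We know of no work that asks whether a suitable edge can nevertheless be found.

In this paper, we show that in an acyclic graph it always can, provided that we are willing to change the family (Theorem \ref{thm:main}). We then compute an HTC-identifiable completion in one pass over the vertices, although deciding whether some family can be kept unchanged is NP-complete. Section \ref{sec:without} shows that neither acyclicity nor HTC-identifiability can be dispensed with. Section \ref{sec:min} settles the conjecture on minimal generators that Yao and Evans approached by adding edges.

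\section{Completions of Acyclic Graphs}

In this section, we first collect some properties of half-trek families. We then look at a smallest minor of $\Sigma$ that vanishes on the model, and use it to locate an edge that is safe to add.

\subsection{Properties of Half-trek Families}

The first lemma holds for all mixed graphs.

\begin{lem}\label{lem:count}
A half-trek family on $U$ uses exactly $\sum_{v\in U}|\pa(v)|$ pairs. If $w\in N(v)$ and $\{v,w\}$ is used, then $v\in U$ and $w\in S_v$.
\end{lem}

\begin{proof}
If $v\in S_w$, then a half-trek leads from $v$ to a parent of $w$, so $w\notin N(v)$. This proves the second claim. It also shows that $v\in S_w$ and $w\in S_v$ together would force $w\prec v\prec w$, so no pair is used twice.
\end{proof}

The next lemma is a form of the rank computation in \cite{FDD}. We include a proof because we apply it to arbitrary sets.

\begin{lem}\label{lem:rank}
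Let $G$ be an ADMG and let $|Y|=|P|$. Then $Y$ is linked to $P$ if and only if $A_{Y,P}$ is invertible at some parameter point, and hence at almost every parameter point.
\end{lem}

\begin{proof}
The Cauchy--Binet formula gives
$$\det A_{Y,P}=\sum_{|Z|=|Y|}\det\Omega_{Y,Z}\,\det\big((I-\Lambda)^{-1}\big)_{Z,P}.$$
The substitution $\omega_{ij}\mapsto t_it_j\omega_{ij}$ scales different summands by different monomials, so they cannot cancel. By the Gessel--Viennot--Lindstr\"om lemma (see \cite{STD}), the second factor is a nonzero polynomial exactly when there are vertex-disjoint directed paths from $Z$ onto $P$.

The terms of the first factor correspond to bijections $\tau:Y\to Z$ with $\tau(y)\in\{y\}\cup\sib(y)$. The arrows $y\mapsto\tau(y)$ form disjoint cycles and paths, and the paths start in $Y\setminus Z$. The monomial of $\tau$ therefore determines $\tau$ up to reversing cycles, which preserves its sign. So the first factor is nonzero exactly when such a bijection exists. A bijection and a path system together amount to a linkage of $Y$ to $P$.
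\end{proof}

The graph $G^S$ need not be identifiable, but it never imposes an equality constraint.

\begin{lem}\label{lem:open}
If $S$ is a half-trek family on $U$ in an ADMG $G$, then $\M(G^S)$ contains a nonempty open set of symmetric matrices.
\end{lem}

\begin{proof}
Fix a parameter point of $G$ at which every $A_{S_v,\pa(v)}$ is invertible. Regard the equations $b_{yv}=0$, for $v\in U$ and $y\in S_v$, as a square system in the unknowns $\lambda_{pv}$, $v\in U$. The only derivatives of $b_{yv}$ with respect to entries of $\Lambda$ that can be nonzero are
$$\frac{\partial b_{yv}}{\partial\lambda_{pv}}=-a_{yp}\quad(p\in\pa(v)),\qquad \frac{\partial b_{yv}}{\partial\lambda_{qy}}=-a_{vq}\quad(q\in\pa(y)).$$
If $y\in N(v)$, then $\pa(y)\subseteq N(v)$, and those of the second kind vanish by (\ref{eq:N}). Otherwise $y\prec v$. The Jacobian is thus block triangular with invertible diagonal blocks. By the implicit function theorem, the system has a solution for every nearby $\Sigma$.
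\end{proof}

\subsection{Vanishing Minors}

A small vanishing minor forces an unused pair whose vertices have few parents.

\begin{lem}\label{lem:pair}
Let $G$ be an ADMG, and suppose that some $k\times k$ minor of $\Sigma$ vanishes on $\M(G)$. Then every half-trek family $S$ in $G$ has an unused pair $\{i,j\}$ with $|\pa(i)|<k$ and $|\pa(j)|<k$.
\end{lem}

\begin{proof}
Let the minor be $\det\Sigma_{Y,Z}$ and take $C_L,C_R$ from Theorem \ref{thm:tsep}. Let $L_0$ consist of the vertices with a directed path to $Y$, possibly trivial, that has no vertex in $C_L$. Define $R_0$ in the same way from $Z$ and $C_R$. By trek separation, $L_0$ and $R_0$ are disjoint and no bidirected edge joins them. Moreover,
$$|L_0|\geq k-|C_L|\geq|C_R|+1,\qquad |R_0|\geq k-|C_R|\geq|C_L|+1.$$

Let $L$ be the first $|C_R|+1$ vertices of $L_0$ in the topological ordering, and let $R$ be the first $|C_L|+1$ vertices of $R_0$. The sets $\hat L=L\cup C_L$ and $\hat R=R\cup C_R$ both have size $|C_L|+|C_R|+1\leq k$. A parent of $i\in L$ either lies in $C_L$ or is an earlier vertex of $L_0$, so $\{i\}\cup\pa(i)\subseteq\hat L$. Likewise, $\{j\}\cup\pa(j)\subseteq\hat R$ for $j\in R$. In particular, all vertices of $L\cup R$ have fewer than $k$ parents.

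Suppose that all the missing pairs $\{i,j\}$ with $i\in L$ and $j\in R$ are used. They are then missing in $G^S$, so $x_i^T\Sigma x_j=0$ at every parameter point of $G^S$. The columns of $I-\Lambda$ are linearly independent. Hence $\Sigma_{\hat L,\hat R}$ maps the span of the $x_j$, of dimension $|C_L|+1$, into the orthogonal complement of the $x_i$ in $\R^{\hat L}$, of dimension $|C_L|$. So $\det\Sigma_{\hat L,\hat R}$ vanishes on $\M(G^S)$, which contradicts Lemma \ref{lem:open}.
\end{proof}

If no small minor vanishes, then we can instead make $S_v\cap N(v)$ ancestral. Let $W_v$ consist of the first $\min\{|\pa(v)|,|N_G(v)|\}$ vertices of $N_G(v)$ in the topological ordering. This set is ancestral, so for every $\Lambda$,
\begin{equation}\label{eq:span}
\mathrm{span}\{x_w:w\in W_v\}=\R^{W_v}.
\end{equation}

\begin{lem}\label{lem:swap}
Let $S$ be a half-trek family on $U$ in an ADMG $G$, and let $v\in U$. Let $H$ be $G$ or a graph obtained from it by adding bidirected edges. If no minor of size at most $|\pa(v)|$ vanishes on $\M(H)$, then there is a set $T_v\subseteq S_v\setminus N_G(v)$ such that $W_v\cup T_v$ is linked to $\pa(v)$ in $H$.
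\end{lem}

\begin{proof}
Work at a generic parameter point of $H$. By (\ref{eq:span}), the matrices $A_{W_v,\pa(v)}$ and $\Sigma_{W_v,\pa(v)}$ have the same rank, which is $|W_v|$ by assumption. If $|W_v|=|\pa(v)|$, take $T_v=\emptyset$. Otherwise $W_v=N_G(v)$. The rows of $A_{S_v,\pa(v)}$ form a basis, since $S_v$ is still linked to $\pa(v)$ in $H$. Some of them extend the rows indexed by $W_v$ to a basis, and we let $T_v$ index these. In both cases Lemma \ref{lem:rank} gives the linkage.
\end{proof}

\subsection{Adding One Edge at a Time}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $G$ be an ADMG with a half-trek family on $U$ and more than $\sum_{v\in U}|\pa(v)|$ missing pairs. Then there is a graph $G'$, obtained from $G$ by adding one bidirected edge, such that $G$ and $G'$ have a common half-trek family on $U$.
\end{thm}

\begin{proof}
Let $S$ be the given family. Let $k$ be the smallest size of a minor that vanishes on $\M(G)$, with $k=\infty$ if there is none. For $v\in U$ with $|\pa(v)|<k$, apply Lemma \ref{lem:swap} with $H=G$ and set $S'_v=W_v\cup T_v$. For the other $v\in U$, set $S'_v=S_v$. Then $S'$ is a half-trek family in $G$ with the same ordering as $S$.

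There is a pair $\{i,j\}$, unused by $S'$, in which both vertices have fewer than $k$ parents. This follows from Lemma \ref{lem:pair} if $k$ is finite, and from Lemma \ref{lem:count} if $k=\infty$. Let $G'$ be $G$ with the edge $i\bi j$ added. Since the pair is unused, $S'$ satisfies conditions 1 and 2 of Definition \ref{dfn:family} in $G'$.

For condition 3, it suffices to show that each $y\in S'_v\cap N_G(v)$ lies in $N_{G'}(v)$. If it does not, then $G'$ has a half-trek from $v$ to $y$ that begins with the new edge. By symmetry, we may assume that $v=i$ and that there is a directed path, possibly trivial, from $j$ to $y$. As $|\pa(i)|<k$, the set $S'_i\cap N_G(i)=W_i$ is ancestral. It contains $y$, so it contains $j$. Then $\{i,j\}$ is used, a contradiction.
\end{proof}

\begin{cor}\label{cor:main}
Let $G$ be an ADMG.
\begin{enumerate}
\item If $G$ is HTC-identifiable, then there is a chain of HTC-identifiable graphs $G=G_0,G_1,\dots,G_c$, each with one bidirected edge more than the last, that ends in a just-identified completion of $G$.
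\item Suppose that $G$ has a half-trek family on $U$, and that no graph obtained by adding one bidirected edge does. Then no nonzero polynomial vanishes on $\M(G)$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first part, apply Theorem \ref{thm:main} repeatedly with $U=V$. In the second, Theorem \ref{thm:main} and Lemma \ref{lem:count} give $G=G^S$, so Lemma \ref{lem:open} applies.
\end{proof}

In other words, a minimal set of no-confounding assumptions for half-trek identification never implies an equality constraint. However we choose which assumptions to withdraw, we are left with exactly one for each coefficient to be identified.

\begin{ex}
The graph of \cite[Example 3.9]{YE} has directed edges $6\to1$, $2\to3$, $4\to5$ and missing pairs $13,14,15,24,26,35,46$. Its only half-trek family on $V$ has $S_1=\{5\}$, $S_3=\{1\}$ and $S_5=\{3\}$. The unused pair $14$ cannot be joined, as this would remove $5$ from $N(1)=\{4,5\}$.

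Here $k=1$, because $\sigma_{46}$ vanishes. The proof above therefore joins vertices without parents, adding $2\bi4$, $2\bi6$ and $4\bi6$. Now $W_1=\{4\}$ is linked to $\pa(1)$ and replaces $S_1$, after which $1\bi5$ can be added. The completion has missing pairs $13,14,35$. It drops an assumption that the original family used and keeps one that it did not. Note that its formula $\lambda_{61}=\sigma_{14}/\sigma_{46}$ is undefined on the original model.
\end{ex}

\subsection{Time Complexity}

If only the end of a chain is wanted, there is no need to search for minors. We start with all bidirected edges and delete those that we must.

\begin{algo}\label{algo}
The input is an ADMG $G$ and a half-trek family $S$ on $V$ with its ordering $\prec$. Let $H$ be the graph with directed edges $\D$ and no missing pairs. For each $v$, in the order $\prec$:
\begin{enumerate}
\item find $T_v\subseteq S_v\setminus N_G(v)$ such that $S'_v=W_v\cup T_v$ is linked to $\pa(v)$ in $H$;
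\item delete from $H$ the edges $v\bi y$ with $y\in S'_v$.
\end{enumerate}
Return $H$ and $S'$.
\end{algo}

\begin{prop}
Algorithm \ref{algo} returns an HTC-identifiable completion of $G$ in time $O(n^2(n+|\D|))$.
\end{prop}

\begin{proof}
Only pairs missing in $G$ are deleted, so $H$ always contains $G$. We show by induction that the sets found so far form a half-trek family in $H$ that uses every missing pair of $H$. At the end, $H$ is then saturated by Lemma \ref{lem:count}.

Suppose that this holds when $v$ is reached. By Lemma \ref{lem:open} no minor vanishes on $\M(H)$, so $T_v$ exists by Lemma \ref{lem:swap}. Take a parameter point of $H$ at which $A_{S'_u,\pa(u)}$ is invertible for all $u\preceq v$. Keep $\Sigma$ fixed, and replace column $v$ of $\Lambda$ by the solution of the linear system $b_{yv}=0$, $y\in S'_v$. This leaves $A_{S'_v,\pa(v)}$ unchanged.

The change affects the equations and the matrix of an earlier vertex $u$ only if $v\in S'_u$. In that case $v\in W_u$, because the vertices of $T_u$ precede $u$. The validity of the equations $b_{wu}=0$ for all $w\in W_u$, and the invertibility of $A_{S'_u,\pa(u)}$, depend on the vectors $x_w$, $w\in W_u$, only through their span. By (\ref{eq:span}) this span has not changed.

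We have thus found a parameter point of the new graph $H$ at which all the matrices are invertible, and Lemma \ref{lem:rank} gives condition 2 of Definition \ref{dfn:family}. Condition 1 holds by construction. Condition 3 holds because each $W_u$ is ancestral and avoids $u$ and its siblings, so that $W_u\subseteq N_H(u)$.

Each $N_G(v)$ is found by a graph search. Step 1 is a flow problem with unit vertex capacities in a network with $O(n^2)$ arcs, as in \cite[Section 6]{FDD}. We first route one unit from each vertex of $W_v$, and then augment from $S_v\setminus N_G(v)$. Augmentation never releases a source that is in use. There are $|\D|$ augmentations in total.
\end{proof}

Without subset cycles, $S$ itself is a half-trek family in $G^S$ \cite[Lemma 3.6]{YE}. It is hard to tell in general whether such a family exists. Our reductions encode cliques as ancestral sets, as is done for the partially ordered knapsack problem \cite{JN}. We take a \textsc{Clique} instance $(F,k)$ to be an undirected graph $F$ with at least $k\geq2$ vertices and at least $\binom k2$ edges.

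\begin{prop}
It is NP-complete to decide whether an HTC-identifiable ADMG $G$ has a half-trek family $S$ on $V$ that is also one in $G^S$.
\end{prop}

\begin{proof}
The sets, orderings and half-treks form a certificate. Given $(F,k)$, let $Q=V(F)\cup E(F)$, and let each $w\in E(F)$ have its two endpoints as parents. Add a vertex $v$ with two new children $t_1,t_2$ and new parents $P_1\cup P_2$, where $|P_1|=k$ and $|P_2|=\binom k2$. The missing pairs are those between $v$ and $Q\cup\{t_1,t_2\}$, between $E(F)$ and $\{t_1,t_2\}$, and between $V(F)$ and $P_2$. All other pairs are siblings.

Then $N(v)=Q$, while $N(u)=\emptyset$ for every other vertex $u$ that has a parent. A subset of $Q$ of size $k+\binom k2$ is linked to $\pa(v)$ exactly when it has at most $k$ elements in $V(F)$. Any such set $S_v$ extends to a half-trek family, with $S_{t_1}=S_{t_2}=\{v\}$ and $S_w=\{t_1,t_2\}$ for $w\in E(F)$. Such a set is ancestral exactly when it consists of a $k$-clique and its edges, and in that case the family survives in $G^S$.

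Conversely, let $S$ be a family in both graphs. Let $u$ be the first vertex with a parent in its ordering for $G^S$. A parentless vertex of $S_u$ lies in $N_{G^S}(u)$, so $\emptyset\neq S_u\subseteq N_{G^S}(u)\subseteq N_G(u)$ and $u=v$. Lemma \ref{lem:count} gives $S_v=N_{G^S}(v)$. This is an ancestral subset of $Q$ that is linked to $\pa(v)$ in $G$, so $F$ has a $k$-clique.
\end{proof}

\section{Graphs without Just-identified Completions}\label{sec:without}

In this section, we drop each hypothesis of the first part of Corollary \ref{cor:main} in turn. Two of our examples rest on a cycle of missing pairs among vertices with one parent each. Van der Zander et al.\ \cite{ZWBL} showed that such a cycle leads to a quadratic equation, which sometimes degenerates to a linear one. Linear equations for such pairs also appear in \cite{Tree}.

\subsection{Graphs with Directed Cycles}

\begin{prop}\label{prop:cyclic}
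Let $G$ have directed edges $1\rightleftarrows2$, $3\rightleftarrows4$, $5\rightleftarrows6$ and missing pairs $12$, $34$, $56$, $13$, $23$, $35$, $15$. Then $G$ is HTC-identifiable, but none of its completions is generically identifiable.
\end{prop}

\begin{proof}
We have $N(3)=\{1,2\}$. So $S_3=S_2=\{1\}$, $S_5=S_4=\{3\}$ and $S_1=S_6=\{5\}$ form a half-trek family with the ordering $3,5,1,2,4,6$.

A completion adds exactly one edge. If the pairs $13$ and $23$ both stay missing, then $\det\Sigma_{\{1,2\},\{3,4\}}$ vanishes on the model, because $x_1$ and $x_2$ span $\R^{\{1,2\}}$. The model then has smaller dimension than its parameter space, so generic fibres are infinite.

In the other two cases, let $\Sigma$ have entries $1$ on the diagonal, $0$ on the missing pairs of the completion and $1/10$ elsewhere. If the new edge is $1\bi3$, change the signs of $\sigma_{13}$ and $\sigma_{14}$. Put $s_i=\lambda_{i+1,i}$ for $i=1,3,5$. The equations $b_{i,i+1}=0$ give $\lambda_{i,i+1}=-s_i$, so $\det(I-\Lambda)=\prod_i(1+s_i^2)\neq0$. In both cases the three remaining equations become
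$$s_is_j=s_i+s_j\qquad\text{for distinct }i,j\in\{1,3,5\}.$$
The solutions $(0,0,0)$ and $(2,2,2)$ have nonsingular Jacobians, so both persist for all nearby $\Sigma$. Hence there is a nonempty open set of parameter points that are not alone in their fibres.
\end{proof}

The proof of Theorem \ref{thm:main} breaks down here because $N(3)$ has no ancestral subset of size $|\pa(3)|$. This obstruction makes the general problem hard.

\begin{thm}
It is NP-complete to decide whether an HTC-identifiable mixed graph has an HTC-identifiable completion.
\end{thm}

\begin{proof}
A completion can be checked in polynomial time \cite[Section 6]{FDD}. Given $(F,k)$, put $M=2|E(F)|$ and $r=Mk+\binom k2$. Let $Q$ consist of a directed cycle of length $M$ for each vertex of $F$, together with one vertex for each edge of $F$, which has one parent on each of the two corresponding cycles. An ancestral subset of $Q$ is made of whole cycles and fewer than $M$ edge vertices. So $Q$ has an ancestral subset of size $r$ exactly when $F$ has a $k$-clique.

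Add vertices $v,p_1,\dots,p_r,t_1,\dots,t_4$ with edges $v\rightleftarrows p_i$ and $v\to t_j$. For $w\in Q$, let $S_w$ alternate between $\{t_1\}$ and $\{t_2\}$ around each cycle, and let $S_w=\{t_3,t_4\}$ at the edge vertices. The missing pairs are all pairs containing $v$ and all pairs $\{w,t\}$ with $w\in Q$ and $t\in S_w$.

Then $N(v)=Q$. Take any $r$ vertices of $Q$ as $S_v$, and put $S_{p_i}=S_{t_j}=\{v\}$. For $w\in Q$, each vertex of $S_w$ is a sibling of each parent of $w$. So $S$ is a half-trek family for any ordering that puts $v$ first and $Q$ last. If $S_v$ is ancestral, it is also a half-trek family in the completion $G^S$.

Conversely, every $u\neq v$ is equal to or a sibling of $p_1$, and is a sibling of some vertex on each cycle of $Q$. Hence $N(u)=\emptyset$. Let $S'$ be a half-trek family on $V$ in a completion $H$. As every vertex has a parent, the first vertex in its ordering must be $v$, and $S'_v\subseteq N_H(v)$. Every missing pair of $H$ is used, so Lemma \ref{lem:count} gives equality. Thus $S'_v$ is an ancestral subset of $Q$ of size $r$.
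\end{proof}

\subsection{Graphs that are not HTC-identifiable}

Beyond the half-trek criterion, almost all pairs of vertices may have to stay non-adjacent. This happens even when the coefficients are found by linear algebra for three vertices at a time, and even if directed edges may be added too.

\begin{thm}\label{thm:sparse}
For each $k\geq1$ there is an ADMG $G$ on $n=3^k+6k$ vertices whose parameters are rational functions of $\Sigma$, and such that every generically identifiable mixed graph on the same vertices that contains $G$ has at most $18n\log_3n$ edges.
\end{thm}

\begin{proof}
The vertices are the words in $Q=\{0,1,2\}^k$, together with $p_{ic}$ and $u_{ic}$ for $1\leq i\leq k$ and $c\in\{0,1,2\}$. The directed edges are $p_{ic}\to u_{ic}$, and $w\to p_{ic}$ for each word with $w_i=c$. Each $u_{ic}$ is a sibling of every vertex outside $\{u_{i0},u_{i1},u_{i2}\}$, and there are no other bidirected edges.

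The coefficients into $p_{ic}$ are found by regression on its parents. Now fix $i$ and drop it from the notation. Write $\mu_c=\lambda_{p_cu_c}$. For $c\neq d$ there is no trek from $p_c$ to $p_d$, so $\sigma_{p_cp_d}=0$, and the three equations $b_{u_cu_d}=0$ are linear:
$$\sigma_{p_cu_d}\,\mu_c+\sigma_{u_cp_d}\,\mu_d=\sigma_{u_cu_d}.$$
At a point with $\Lambda=0$ and $\omega_{u_cp_d}=\varepsilon$ for all $c\neq d$, this system has determinant $\pm2\varepsilon^3$. So it is generically nonsingular, and $\Lambda$ and $\Omega$ are rational functions of $\Sigma$.

Let $H$ contain $G$ and an edge of either kind between two words $w$ and $w'$. We claim that $H$ is not generically identifiable. Choose $i$ with $w_i\neq w'_i$, say $w_i=0$ and $w'_i=1$. At a parameter point of $H$, keep $\Sigma$ fixed and replace each $\mu_c$ by $\mu_c+1/r_c$, obtaining $\Lambda'$. Then $x_{u_c}$ becomes $x_{u_c}-e_{p_c}/r_c$. So the three values $b_{u_cu_d}$ are unchanged exactly when
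\begin{equation}\label{eq:second}
a_{u_cp_d}\,r_c+a_{u_dp_c}\,r_d=\sigma_{p_cp_d}\qquad(c\neq d).
\end{equation}
No other missing pair of $H$ contains any $u_c$. The fibre therefore has a second point whenever (\ref{eq:second}) is nonsingular, its solution has no zero entry, and $I-\Lambda'$ is invertible. These conditions ask that certain rational functions of the parameters do not vanish, so it suffices to verify them at one point.

Take $\omega_{vv}=1$ for all $v$, and $\lambda_{wp_0}=\lambda_{w'p_1}=1$. Give a small value $\varepsilon>0$ to each $\omega_{u_cp_d}$ with $c\neq d$ and to the edge between $w$ and $w'$. Set all other parameters to zero. Then (\ref{eq:second}) reads $r_0+r_1=1$ and $r_0+r_2=r_1+r_2=0$, with the unique solution $(\tfrac12,\tfrac12,-\tfrac12)$. The support of $\Lambda'$ is acyclic, so $I-\Lambda'$ is invertible. This proves the claim.

Every edge of a generically identifiable supergraph thus meets one of the $6k$ vertices outside $Q$. Two vertices are joined by at most three edges, which gives at most $18kn$ edges.
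\end{proof}

Each of the restrictions $\sigma_{ww'}=0$ in this model can be tested directly, and yet none can be given up.

\section{Minimality of the Generators}\label{sec:min}

Yao and Evans added bidirected edges in order to prove that their generators of the model ideal are minimal when there are no subset cycles. They conjectured the same for all HTC-identifiable graphs \cite[Conjecture 1]{YE}. By Proposition \ref{prop:cyclic} there may be no edge to add, but a dimension count avoids the need for one.

Let $S$ be a half-trek family on $V$ in a mixed graph $G$. The recovery procedures of \cite{FDD,YE} give a rational map $\Sigma\mapsto\Lambda(\Sigma)$ on symmetric matrices, which is regular at generic points of the model and returns the true coefficients there. We use only one further property of this map: for each $v$ and each $y\in S_v$, either $b_{vy}$ vanishes identically in $\Sigma$, or $y\in N(v)$ and $a_{vy}$ does. The generators in \cite[Theorem 3.3]{YE} are the functions $f_{ij}(\Sigma)=b_{ij}(\Lambda(\Sigma),\Sigma)$, one for each unused pair.

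\begin{thm}
At a generic point $\Sigma_0$ of $\M(G)$, the differentials $df_{ij}$ are linearly independent. Consequently, in the ring of rational functions regular at $\Sigma_0$, no $f_{ij}$ lies in the radical of the ideal generated by the others. The same holds in $\R[\Sigma]$ for their numerators in lowest terms.
\end{thm}

\begin{proof}
Let $\dot\Sigma$ lie in the kernel of every $df_{ij}$ at $\Sigma_0$, and let dots denote derivatives in this direction. We claim that $\dot b_{vy}=0$ for every missing pair. This is clear unless $y\in S_v\cap N(v)$ and the equation imposed is $a_{vy}=0$.

Fix $v$, let $Y$ be the set of such $y$, and put $Z=N(v)\setminus Y$. By Lemma \ref{lem:count}, for $z\in Z$ the pair $\{v,z\}$ is either unused or has $b_{vz}\equiv0$, so $\dot b_{vz}=0$. For $w\in N(v)$ we have $b_{vw}=\sum_{q\in N(v)}a_{vq}(I-\Lambda)_{qw}$, as $N(v)$ is ancestral. Differentiating and using (\ref{eq:N}) gives
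$$\dot b_{vw}=\sum_{z\in Z}\dot a_{vz}(I-\Lambda)_{zw}.$$
The matrix $(I-\Lambda)_{Z,Z}$ is generically invertible, so the equations with $w\in Z$ force $\dot a_{vz}=0$ for all $z\in Z$. Those with $w\in Y$ now prove the claim.

Near $\Sigma_0$ we have the identity $\Sigma=(I-\Lambda)^{-T}(b_{ij})(I-\Lambda)^{-1}$. By the claim, $\dot\Sigma$ therefore lies in the image of $d\phi$. The common kernel of the $df_{ij}$ thus has codimension at least $\binom n2-|\D|-|\B|$. By Lemma \ref{lem:count} this is the number of generators, so their differentials are independent. It follows that, arbitrarily close to $\Sigma_0$, there are matrices at which one chosen generator is nonzero and all the others vanish. This gives the remaining statements.
\end{proof}

\section{Conclusion}

In this paper, we have shown that an acyclic HTC-identifiable graph can always be relaxed, one bidirected edge at a time, to a just-identified graph that is still HTC-identifiable. Subset cycles may force us to change the half-trek family along the way, but they never stop the process. Nor do they affect the minimality of the generators of the model ideal.

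For acyclic graphs that are only generically identifiable, the process can stop after $O(n\log n)$ edges. We do not know whether this order is the smallest possible. For HTC-identifiable graphs with directed cycles, a just-identified completion need not exist. In that case we expect, but have not proved, that few overidentifying restrictions have to be kept.

\begin{conj}
Every HTC-identifiable mixed graph can be extended, by adding bidirected edges, to a generically identifiable graph with at least $\binom n2-n$ edges.
\end{conj}

\end{document}
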